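# Trading Queries for Hypothesis Size when Irrelevant Variables Abound

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the number of equivalence queries needed to learn a Boolean function of $r\le\log n$ relevant variables depends on the size of the hypotheses. With decision trees of size $n^\sigma$, where $2\le\sigma\le r$ and $r$ exceeds an absolute constant, the number is $n^{r-\Theta(\sqrt{\sigma r})}$. The same holds for DNF, CNF and CDNF hypotheses. In particular, with hypotheses of a fixed polynomial size $n^\sigma$, functions of $\log n$ variables take $n^{\log n-\Theta(\sqrt{\log n})}$ queries. The earlier lower bound for decision trees, obtained from majority functions, had about half this exponent.

We also give two settings in which majority functions are the hardest targets. For fixed $r$, and up to logarithmic factors, $n^{\lceil r/2\rceil}$ queries are necessary and sufficient to learn monotone targets with decision trees of sufficiently large polynomial size, and to learn arbitrary targets with $r$-decision lists.

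## 1 Introduction

In Angluin's model of learning with equivalence queries [1], the learner proposes hypotheses and receives counterexamples until a hypothesis is correct. Suppose that the target depends on only $r$ of the $n$ variables. Trying the possible sets of relevant variables one after another takes at most $(2^r+1)\binom nr$ queries, each a decision tree of size $2^r$. With more expressive hypotheses this search can be avoided: Littlestone's algorithm [13], run over all terms of $r$ literals, needs $O(r2^r\log n)$ queries. See [3, 4] for other results with expressive hypotheses.

Decision trees and DNF formulas do not allow this. Angluin [2] introduced *approximate fingerprints* to prove lower bounds for equivalence queries. Guijarro, Lavín and Raghavan [7] applied them to majorities of $\log n$ variables, with decision trees and several related classes as hypotheses. For hypotheses of polynomial size, their calculation gives a lower bound of $n^{(1/2-o(1))\log n}$ queries. Later, Hellerstein, Kletenik, Sellie and Servedio [8] found an essentially tight trade-off between the number and the size of DNF queries when the target is a general DNF formula of polynomial size. They also proved a lower bound of $n^{(\log n)/3}$ queries for $\log n$-term DNF targets and DNF hypotheses with at most $n^{\log n}$ terms. For targets with few relevant variables and trees or DNF formulas of polynomial size, we know of no earlier improvement on the lower bound of [7] or on the exponent of exhaustive search.

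In this paper, we ask how much of the exhaustive search can be saved with hypotheses of a given size. For decision trees, CDNF, DNF or CNF formulas of size $n^\sigma$, the number of queries is
$$n^{\,r-\Theta(\sqrt{\sigma r})}\qquad(r_0\le r\le\log n,\quad 2\le\sigma\le r),$$
where $r_0$ is an absolute constant. If $\sigma\to\infty$ and $\sigma=o(r)$, the constant hidden in the $\Theta$ lies between $1-o(1)$ and $2+o(1)$. The result separates the classes that were treated together in [7]. Self-dual formulas obey the same law, while $\log n$-depth branching programs and $\log n$-DNF $\cap$ $\log n$-CNF save only $O(\log r)$ in the exponent, whatever their size.

Thus majority functions are far from the hardest targets for small hypotheses. We show that they become the hardest monotone targets once the trees have sufficiently large polynomial size. They are also the hardest of all targets for $r$-decision lists. The argument of [7] uses only the fact that a hypothesis can be made constant by fixing a few variables, and decision lists share this property. So that argument cannot give an exponent above $\lceil r/2\rceil$ with any choice of targets.

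Our learner makes progress in one of two ways. A counterexample either refutes many candidate functions at once, or lowers the dimension of a space of low-degree polynomials. The dimension argument is that of the closure algorithm for linear spaces [9], and polynomials are used similarly to sparsify constraint systems in [10]. Lemmas 1 and 7 are variations on the theorem of Courtois and Meier [5] that every function of $r$ variables, or its complement, has a nonzero annihilator of degree at most $\lceil r/2\rceil$. A different dichotomy involving degree over $\mathbb F_2$ underlies the uniform-distribution learner of [14]. Our trees are nested lists, as in [6]. The main step is to arrange that every leaf of a small tree guarantees one of the two kinds of progress.

Section 2 fixes notation. Section 3 gives the learner for small decision trees, and Section 4 gives the two learners with exponent $\lceil r/2\rceil$. The lower bounds, and the resulting trade-off, are in Section 5.

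## 2 Preliminaries

Throughout, $1\le r\le n$, $n\ge2$, and $\log$ has base 2. Let $\mathcal F_{n,r}$ be the set of Boolean functions of $x_1,\dots,x_n$ with at most $r$ relevant variables. A learner is deterministic and must continue until a query is answered YES. We use the following classes of hypotheses.

1. *DT (Decision Trees).* The size of a tree is its number of leaves.
2. *DNF and CNF.* The size is the number of terms or clauses.
3. *CDNF.* A hypothesis is a pair of equivalent formulas, one in DNF and one in CNF. Its size is the larger of their sizes.
4. *$r$-Decision Lists* [15]. A hypothesis is a sequence of terms of at most $r$ literals, each with a label, followed by a default label. The first satisfied term determines the value.

Let $Q_{\mathcal H}(n,r,s)$ be the least worst-case number of equivalence queries needed to learn $\mathcal F_{n,r}$ with hypotheses of size at most $s$ from $\mathcal H$. A tree yields a CDNF formula of no larger size, and $\mathcal F_{n,r}$ is closed under complement. Hence
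$$Q_{\rm CNF}=Q_{\rm DNF}\le Q_{\rm CDNF}\le Q_{\rm DT}.\tag{1}$$

An *$r$-set* is a set of $r$ variables. A *pattern* on an $r$-set $R$ is an assignment to $R$, and $x_R$ is the pattern that an assignment $x$ induces on $R$. If $P$ is a set of at most $d$ variables and $R$ is a uniformly random $r$-set, a union bound gives
$$\Pr[\,|R\cap P|\ge q\,]\le 2^r(d/n)^q.\tag{2}$$

Write $B(n,k)=\sum_{i\le k}\binom ni$. We use the standard estimates $B(n,k)\le(n+1)^k$, $B(r,u)\le(er/u)^u$ for $1\le u\le r$, and $B(r,\alpha r)\le2^{H(\alpha)r}$ for $\alpha\le1/2$, where $H$ is the binary entropy.

All polynomials are multilinear and over $\mathbb F_2$. Let $\varphi_k(a)$ be the vector of values at $a$ of all monomials of degree at most $k$. Some polynomial of degree at most $k$ vanishes on a set $Z$ and equals 1 at $a$ if and only if $\varphi_k(a)$ is outside the span of $\varphi_k(Z)$.

## 3 Learning with Small Decision Trees

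### 3.1 Two Kinds of Progress

Let $g$ be a Boolean function of $r$ variables and let $0\le k\le r$. A pattern $a$ is *$k$-easy* for $g$ if some polynomial of degree at most $k$ equals 1 at $a$ and vanishes on every pattern $c$ with $g(c)\ne g(a)$. Otherwise $a$ is *$k$-hard*.

**Lemma 1** *Every function of $r$ variables has at most $2B(r,r-k-1)$ patterns that are $k$-hard.*

**Proof:** Fix $b\in\{0,1\}$ and let $K$ be the set of hard patterns with value $b$. Monomials are linearly independent as functions, so the $2^r$ vectors $\varphi_k(a)$ span a space of dimension $B(r,k)$. For $a\in K$, the vector $\varphi_k(a)$ is spanned by vectors of patterns with value $1-b$, and those patterns lie outside $K$. So the patterns outside $K$ already span the whole space, and $|K|\le2^r-B(r,k)=B(r,r-k-1)$. ■

At any stage of learning, call an $r$-set $R$ *live* if some function of $R$ is consistent with the counterexamples received so far. Choose such a function $g_R$ for every live $R$, and let $M\ge1$ be the number of live sets. A leaf of a tree *fixes* $R$ if its path assigns all the variables of $R$. A tree is *$(k,\gamma)$-good* if every leaf is of one of the following types.

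- **(E)** The leaf fixes a live set $R$ to a pattern $a$ that is $k$-easy for $g_R$, and its label is $g_R(a)$.
- **(V)** There are at least $\gamma M$ live sets $R$ that the leaf fixes to a pattern on which $g_R$ equals the label of the leaf.

**Lemma 2** *A learner that always proposes a $(k,\gamma)$-good tree makes at most*
$$1+2B(n,k)+2^{r+1}r\ln(3n)/\gamma$$
*queries.*

**Proof:** For $b\in\{0,1\}$, let $W_b$ be the space of polynomials of degree at most $k$, in all $n$ variables, that vanish on the counterexamples with true label $b$. Suppose that a new counterexample $x$ reaches a leaf of type (E) with label $b$. Then $x$ has true label $1-b$. The polynomial showing that $x_R$ is easy belongs to $W_{1-b}$, because $g_R$ is consistent with the earlier counterexamples. It equals 1 at $x$, so the dimension of $W_{1-b}$ drops. This happens at most $2B(n,k)$ times.

For the other leaves, put
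$$\Phi=\sum_{R\text{ live}}\bigl(1+\text{the number of patterns on $R$ induced by no counterexample so far}\bigr).$$
This quantity never increases, and $1\le\Phi\le(2^r+1)M\le(3n)^r$. If $x$ reaches a leaf of type (V), then at least $\gamma M$ of the functions $g_R$ are wrong on $x$. For each of them, either $x_R$ is a new pattern, or it was seen before with the opposite label and $R$ ceases to be live. So $\Phi$ drops by at least $\gamma M\ge\gamma\Phi/2^{r+1}$. This happens at most $2^{r+1}r\ln(3n)/\gamma$ times. ■

### 3.2 Constructing the Hypotheses

A path that rules out all hard patterns of one live set can be completed to leaves of type (E). We therefore predict the value of each variable from the hard patterns that remain, and test many predictions in a list. If all of them are correct, many live sets have been fixed. If one fails, the sets that made it lose most of their hard patterns.

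**Lemma 3** *Let $0\le k<r\le m\le n$ and $0<\eta\le1/2$. Put*
$$\kappa=2B(r,r-k-1),\qquad L=\left\lfloor\frac{\ln\kappa}{\ln(1/\eta)}\right\rfloor,\qquad J=\left\lfloor\frac{\ln\kappa}{\ln(1/(1-\eta))}\right\rfloor,\qquad\gamma=\frac{m^{r-J}}{8(8n)^r}.$$
*At every stage there is a $(k,\gamma)$-good tree of size at most $2^rm^{L+1}$.*

**Proof:** For a partial assignment $\rho$, let $K_R(\rho)$ be the set of $k$-hard patterns of $g_R$ that are consistent with $\rho$. Variables not assigned by $\rho$ are *free*.

We build the tree recursively. A call receives the assignment $\rho$ made on the path to the current node and a family $\mathcal G$ of live sets. The first call receives the empty assignment and all live sets. A call reached after $j$ recursive steps, of which $i$ were made in Case 3 below, will satisfy:

- (a) $|\mathcal G|\ge M(8n)^{-j}$;
- (b) $\rho$ assigns at least $j$ variables of each $R\in\mathcal G$;
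- (c) $|K_R(\rho)|\le\kappa\,\eta^i(1-\eta)^{j-i}$ for each $R\in\mathcal G$.

These conditions hold initially by Lemma 1. By (a) and (b) we always have $j\le r$, so the recursion ends.

*Case 1: $K_R(\rho)$ is empty for some $R\in\mathcal G$.* Read all free variables of $R$ and label the leaves according to $g_R$. This gives at most $2^{r-j}$ leaves, all of type (E).

In the remaining cases every $K_R(\rho)$ with $R\in\mathcal G$ is nonempty. Since $\eta\le1-\eta$, condition (c) implies $i\le L$ and $j\le J$. A literal on a free variable of $R$ is *expected* for $R$ if at most an $\eta$ fraction of $K_R(\rho)$ falsifies it. A free variable of $R$ is *balanced* for $R$ if neither of its literals is expected.

*Case 2: at least half of the sets in $\mathcal G$ have a balanced variable.* Some variable $v$ is balanced for all members of a subfamily $\mathcal G'$ of size at least $|\mathcal G|/(2n)$. Read $v$ and recurse with $\mathcal G'$ on both branches. For $R\in\mathcal G'$, either value of $v$ retains less than a $1-\eta$ fraction of $K_R(\rho)$. So (a)–(c) are preserved.

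*Case 3: more than half of the sets in $\mathcal G$ have no balanced variable.* For each such $R$, let $D_R$ consist of one expected literal for every free variable of $R$. Call a literal *rare* if it belongs to $D_R$ for fewer than $|\mathcal G|/(8n)$ sets $R$. There are $2n$ literals, so fewer than $|\mathcal G|/4$ sets $R$ have a rare literal in $D_R$. Hence at least $|\mathcal G|/4$ sets have neither a balanced variable nor a rare literal. Call these sets *ordinary*.

Form a set $U$ of literals by choosing $m$ distinct variables uniformly from all $n$ and giving them independent random signs. If $|D_R|=q$, then $q\le r-j\le m$ and
$$\Pr[D_R\subseteq U]=2^{-q}\frac{\binom mq}{\binom nq}\ge\left(\frac m{2en}\right)^q\ge\left(\frac m{8n}\right)^{r-j}.$$
So for some $U$, the family $\mathcal C$ of ordinary sets with $D_R\subseteq U$ satisfies
$$|\mathcal C|\ge\frac{|\mathcal G|}4\left(\frac m{8n}\right)^{r-j}\ge\frac{M\,m^{r-j}}{4(8n)^r}\ge2\gamma M.$$

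Let $\ell_1,\dots,\ell_p$ be the literals of $\bigcup_{R\in\mathcal C}D_R$. They lie on distinct free variables, none is rare, and $p\le m$. Test them in turn.

If all are true, the path fixes every member of $\mathcal C$. End it with a leaf labeled by the majority of the values of $g_R$, $R\in\mathcal C$. This leaf is of type (V).

If $\ell_h$ is the first false literal, recurse with the family of all $R\in\mathcal G$ for which $D_R$ is defined and contains $\ell_h$. This family has at least $|\mathcal G|/(8n)$ members. Each member has one more variable assigned and retains at most an $\eta$ fraction of $K_R(\rho)$. Again (a)–(c) are preserved.

It remains to bound the size. Every call has $i\le L+1$. We claim that it produces at most $2^{r-j}m^{L+1-i}$ leaves. This is clear in Case 1, and in Case 3 when $p=0$. Otherwise $j<r$ and we use induction. Case 2 gives at most $2\cdot2^{r-j-1}m^{L+1-i}$ leaves, and Case 3 gives at most
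$$1+m\cdot2^{r-j-1}m^{L-i}\le2^{r-j}m^{L+1-i}.$$
The first call has $i=j=0$. ■

**Theorem 4** *Let $1\le u\le r$ and $1\le m\le n$ be integers, and let $0<\eta\le1/2$. Define $L$ and $J$ as in Lemma 3 with $k=r-u$. Then*
$$Q_{\rm DT}(n,r,2^rm^{L+1})\le2^{O(r)}\left(n^{r-u}+\frac{n^r}{m^{r-J}}\right)\log n.$$

**Proof:** For $m\ge r$, combine Lemmas 2 and 3. For $m<r$, always propose the complete tree of some $g_R$. It has size $2^r$ and is $(k,\gamma)$-good with $1/\gamma=\binom nr\le(en/m)^r$, so Lemma 2 suffices. ■

The learner can be run in time polynomial in $n^r$ and the size bound. Easy patterns are recognized by Gaussian elimination, and $U$ is found by the method of conditional expectations.

**Corollary 5**

1. *For every $\varepsilon>0$ there is an $\alpha>0$ such that, whenever $r\le\log n$ and $1\le\lambda\le\alpha r$,*
$$Q_{\rm DT}(n,r,2^rn^\lambda)\le n^{r-(1-\varepsilon)\sqrt{\lambda r}}.$$
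2. *For all $r\le n$, we have $Q_{\rm DT}(n,r,2^rn^{0.773r+2})\le2^{O(r)}n^{0.773r+1}\log n$.*

**Proof:** For part 1, asymptotic notation refers to $\lambda/r\to0$, which forces $r\to\infty$. Put
$$u=\lceil\sqrt{\lambda r}\,\rceil,\qquad\Lambda=\ln(2er/u),\qquad\eta=u\Lambda^2/r.$$
Then $u\to\infty$, $\Lambda\to\infty$ and $\eta\to0$. Moreover, $\kappa\le2(er/u)^u\le e^{u\Lambda}$, and
$$\ln(1/\eta)=\Lambda-\ln(2e\Lambda^2)=(1-o(1))\Lambda.$$
Let $w=1+u\Lambda/\ln(1/\eta)$. It follows that
$$L+1\le w=(1+o(1))\sqrt{\lambda r},\qquad J\le u\Lambda/\eta=r/\Lambda=o(r).$$

Take $m=\lfloor n^{\lambda/w}\rfloor$. Since $\lambda\le u\le w$, we have $1\le m\le n$. Also $m^{L+1}\le n^\lambda$, and
$$m^{r-J}\ge2^{-r}n^{\lambda(r-J)/w}=2^{-r}n^{(1-o(1))\sqrt{\lambda r}}.$$
As $r\le\log n$, the factor $2^{O(r)}\log n$ adds only $O(1)=o(\sqrt{\lambda r})$ to the exponent in Theorem 4.

For part 2, take $\eta=1/2$, $m=n$ and $u=\lceil0.227r\rceil$. Since $H(0.227)<0.773$, we get $L=J\le\log\kappa\le0.773r+1$. Also $r-u\le0.773r$. ■

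## 4 Learning with Larger Hypotheses

In this section $k=\lceil r/2\rceil$, and *hard* means $k$-hard. A function is *unate* if complementing some of its variables makes it monotone. The next proof orders the hard patterns of a unate function into a teaching plan, in the sense of recursive teaching [16].

**Theorem 6** *For fixed $r$, the unate functions in $\mathcal F_{n,r}$ can be learned with $O(n^{\lceil r/2\rceil})$ equivalence queries that are decision trees of size polynomial in $n$.*

**Proof:** We first show that the hard patterns of a unate function $g$ can be listed as $a_1,a_2,\dots$ so that, for each $i$, some term $\tau_i$ of at most $k-1$ literals is satisfied by $a_i$ and by no later pattern. Complementing variables preserves degrees, so assume that $g$ is monotone.

If $c$ is a positive pattern with at most $k$ ones, the product of the variables that are 1 in $c$ shows that every $a\ge c$ is easy. Dually, if $c$ is a negative pattern with at most $k$ zeros, every $a\le c$ is easy. So negative hard patterns have at most $r-k-1\le k-1$ ones, and positive hard patterns have at most $r-k-1$ zeros.

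No negative hard pattern $a$ lies below a positive hard pattern $a'$. Otherwise there is a $c$ with $a\le c\le a'$ that has exactly $k$ ones, and so at most $k$ zeros. If $c$ is positive then $a'$ is easy, and if $c$ is negative then $a$ is easy.

Now list the negative hard patterns by nonincreasing weight, each with the term specifying its ones. Then list the positive hard patterns by nondecreasing weight, each with the term specifying its zeros. This list has the required property.

Change the definition of a live set to require a consistent *unate* function $g_R$. The proof of Lemma 2 is unaffected. Write $a_i(R)$ and $\tau_i(R)$ for the patterns and terms of $g_R$, and say that $R$ *uses* the pairs $(i,\tau_i(R))$. There are at most $N=2^r(2n+1)^{k-1}$ possible pairs.

Start with all $M$ live sets. While some pair is used by at least one but fewer than $M/N$ remaining sets, discard those sets. Each pair is treated at most once, so a nonempty family $\mathcal G$ remains. Every pair used in $\mathcal G$ is used by at least $M/N$ of its members.

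The tree is the following procedure, started with any $R\in\mathcal G$.

1. Read the unread variables of $R$. If the pattern is easy, output its value under $g_R$.
2. Otherwise the pattern is some $a_i(R)$. Let $\mathcal C$ be the family of members of $\mathcal G$ that use $(i,\tau_i(R))$. Read their unread variables one at a time. As soon as the values known so far contradict $a_i(R')$ for some $R'\in\mathcal C$, return to step 1 with $R'$ in place of $R$.
3. If no contradiction occurs, output the majority of the values $g_{R'}(a_i(R'))$, $R'\in\mathcal C$.

On a return to step 1, the input satisfies $\tau_i(R')$ but differs from $a_i(R')$. Its pattern on $R'$ is therefore easy, or equals $a_j(R')$ for some $j<i$. So there are at most $2^r+1$ rounds.

In each round, step 1 has at most $2^r$ outcomes. Step 2 has at most $n+1$ outcomes, since at most one value of each variable lets the reading continue. The tree thus has size at most $(2^r(n+1))^{2^r+1}$. It is $(k,1/(2N))$-good, and Lemma 2 gives $O(n^k+n^{k-1}\log n)=O(n^k)$ queries. ■

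With decision lists, no assumption on the target is needed.

**Lemma 7** *For any two disjoint nonempty subsets of $\{0,1\}^r$, some polynomial of degree at most $k$ vanishes on all of one of them and does not vanish on all of the other.*

**Proof:** Call the sets $P_0$ and $P_1$, and take $a\in P_1$. If $\varphi_k(a)$ is outside the span of $\varphi_k(P_0)$, we are done. Otherwise $\varphi_k(a)=\sum_{c\in C}\varphi_k(c)$ for a nonempty $C\subseteq P_0$. The indicator function $q$ of $C\cup\{a\}$ is then orthogonal to all polynomials of degree at most $k$. By the duality of Reed–Muller codes [12], any such function has degree at most $r-k-1$.

Choose $c\in C$ and $i$ with $c_i\ne a_i$. The function $q\cdot(x_i+a_i)$ has degree at most $r-k\le k$. It vanishes outside $C$, hence on $P_1$, and equals 1 at $c$. ■

**Theorem 8** *The class $\mathcal F_{n,r}$ can be learned with at most $1+2B(n,\lceil r/2\rceil)(2^r+r\ln n)$ equivalence queries that are $r$-decision lists.*

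**Proof:** As in [4, 8], we use a hypothesis that respects all nearly unanimous votes. Put $D=B(n,k)$. Let $V$ be the set of functions in $\mathcal F_{n,r}$ that are consistent with the counterexamples so far. Let $A_b$ be the set of assignments on which fewer than $|V|/(2D)$ members of $V$ take the value $1-b$. The sets $A_0$ and $A_1$ are disjoint.

If a hypothesis equals $b$ on $A_b$ for both values of $b$, then every counterexample removes at least $|V|/(2D)$ functions from $V$. Since $\ln|\mathcal F_{n,r}|\le2^r+r\ln n$, it suffices to find such a decision list.

Let $S_0\subseteq A_0$ and $S_1\subseteq A_1$ be nonempty. Choose $S'_b\subseteq S_b$, of size at most $D$, so that $\varphi_k(S'_b)$ spans $\varphi_k(S_b)$. By a union bound, some $f\in V$ equals 0 on $S'_0$ and 1 on $S'_1$. Let $R$ be an $r$-set containing the relevant variables of $f$. The projections of $S'_0$ and $S'_1$ to $R$ are disjoint and nonempty.

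By Lemma 7, for some $b$ there is a polynomial in the variables of $R$, of degree at most $k$, that vanishes on $S'_b$ and equals 1 at some $y\in S'_{1-b}$. It then vanishes on all of $S_b$. So the term $x_R=y_R$ is satisfied by a point of $S_{1-b}$ and by no point of $S_b$.

Start with $S_0=A_0$ and $S_1=A_1$. While both are nonempty, append such a term with label $1-b$ and remove the points it covers. End with the default label of the points that remain. ■

## 5 Lower Bounds

### 5.1 Approximate Fingerprints

We need Angluin's argument in quantitative form.

**Theorem 9** [2] *Let $T$ be a nonempty set of targets and let $\delta>0$. Suppose that for every permitted hypothesis $h$ there is an assignment on which at most $\delta|T|$ members of $T$ agree with $h$. Then every learner for $T$ makes at least $1/\delta$ queries in the worst case.*

Indeed, if the teacher returns these assignments, then after fewer than $1/\delta$ queries they are all valid counterexamples for some member of $T$.

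### 5.2 The Negative Results

Our targets are threshold functions that tolerate $t$ zeros, with $t$ about $\sqrt{\sigma r}$. The first step is to choose a collection of assignments that cannot be covered by a few terms with many positive literals. We then keep only the targets that accept the whole collection.

**Lemma 10** *Let $1\le t\le r$ and $s\ge2$ be integers. There are positive integers $w$ and*
$$b\le4r\log s\cdot(32\,r\,s\log s\log n)^{1/t}$$
*and sets of variables $Z_1,\dots,Z_{sw}$ such that*

*(a) every set of $b$ variables is disjoint from $Z_i$ for fewer than $w$ indices $i$, and*

*(b) at least half of all $r$-sets $R$ satisfy $|R\cap Z_i|\le t$ for every $i$.*

**Proof:** Put
$$S=32\,r\,s\log s\log n,\qquad\theta=\frac1{rS^{1/t}},\qquad b=\left\lceil\frac{3\log s}\theta\right\rceil,\qquad w=\lceil b\log n\rceil+2.$$
Then $b\le4(\log s)/\theta$, as required, and $w\le2b\log n$. Put each variable in each $Z_i$ independently with probability $\theta$.

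A given set of $b$ variables misses $Z_i$ with probability $p\le e^{-\theta b}\le1/(2es)$. So (a) fails with probability at most
$$n^b\binom{sw}wp^w\le n^b(esp)^w\le n^b2^{-w}\le\frac14.$$

A given $r$-set meets some $Z_i$ in more than $t$ variables with probability at most
$$sw(r\theta)^{t+1}=\frac{swr\theta}S\le\frac{8rs\log s\log n}S=\frac14.$$
By Markov's inequality, (b) fails with probability at most $1/2$. Hence both properties hold for some choice of the sets. ■

**Theorem 11** *With $t$, $s$ and $b$ as in Lemma 10,*
$$Q_{\rm DNF}(n,r,s)\ge2^{-r-1}(n/b)^{r-t}.$$
*The bound holds even if the target is known to be a monotone threshold function.*

**Proof:** We may assume $t<r$ and $b\le n$, since the bound is trivial otherwise. For each $r$-set $R$ as in Lemma 10(b), let $f_R$ accept the assignments with at most $t$ zeros in $R$. Let $T$ be the set of these functions. Let $z^i$ be the assignment whose set of zeros is $Z_i$. Every member of $T$ accepts every $z^i$.

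Consider a DNF formula $h$ with at most $s$ terms. If $h$ rejects some $z^i$, no member of $T$ agrees with it there.

Otherwise, one term of $h$ accepts $z^i$ for at least $w$ indices $i$. The set $P$ of variables that occur positively in this term is disjoint from all the corresponding $Z_i$, so $|P|<b$ by Lemma 10(a). The assignment $y$ whose set of ones is $P$ satisfies the term, and therefore $h(y)=1$. But $f_R(y)=1$ only if $|R\cap P|\ge r-t$. By (2) and Lemma 10(b), this holds for at most a $2^{r+1}(b/n)^{r-t}$ fraction of $T$. Now apply Theorem 9. ■

We can now state the trade-off.

**Theorem 12** *There are absolute constants $c,C>0$ and $r_0$ such that, for $r_0\le r\le\log n$, $2\le\sigma\le r$, and $\mathcal H$ any of DT, CDNF, DNF and CNF,*
$$n^{(\sqrt r-\sqrt\sigma)^2-C\log r}\ \le\ Q_{\mathcal H}(n,r,n^\sigma)\ \le\ n^{r-c\sqrt{\sigma r}}.$$
*In particular, $Q_{\mathcal H}(n,r,n^\sigma)=n^{r-\Theta(\sqrt{\sigma r})}$. If $\sigma=o(r)$, the exponent in the upper bound can be taken to be $r-(1-o(1))\sqrt{(\sigma-1)r}$.*

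**Proof:** By (1), we need the upper bound only for DT and the lower bound only for DNF.

Let $\alpha\le1$ be given by Corollary 5 for $\varepsilon=1/2$, and let $r_0\ge\max\{3,1/\alpha\}$. Put $\lambda=\min\{\sigma-1,\alpha r\}$. Then $\lambda\ge1$, $\lambda\ge\alpha\sigma/2$ and $2^rn^\lambda\le n^\sigma$. So the upper bound holds with $c=\sqrt{\alpha/8}$. The last assertion is Corollary 5 with $\lambda=\sigma-1$.

For the lower bound, take $s=\lfloor n^\sigma\rfloor$ and $t=\lceil\sqrt{\sigma r}\,\rceil\le r$. Since $r\le\log n$ and $\log s\le\log^2n$, we have $b\le128\,n^{\sigma/t}\log^7n$. Theorem 11 gives
$$Q_{\rm DNF}(n,r,s)\ge n^{(1-\sigma/t)(r-t)}(\log n)^{-O(r)}.$$
Here
$$(1-\sigma/t)(r-t)=r+\sigma-t-\sigma r/t\ge(\sqrt r-\sqrt\sigma)^2-1.$$
Finally, $(\log n)^r\le r^{\log n}=n^{\log r}$, because $3\le r\le\log n$ and $(\ln x)/x$ decreases for $x\ge3$. ■

The next statement covers the other classes of [7] and gives the lower bounds that accompany Section 4. Part 2 is an elementary observation, and part 3 is the argument of [7] with general parameters. A function $F$ is *self-dual* if $F(\bar x)\ne F(x)$ for all $x$.

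**Corollary 13**

1. *In the range of Theorem 12, learning the self-dual members of $\mathcal F_{n,r}$ with self-dual DNF (or CNF) formulas of size $n^\sigma$ takes $n^{r-\Theta(\sqrt{\sigma r})}$ queries.*
2. *For $3\le r\le\log n$, learning $\mathcal F_{n,r}$ with $\log n$-depth branching programs, or with hypotheses in $\log n$-DNF $\cap$ $\log n$-CNF, takes at least $(n/\log n)^r\ge n^{r-\log r}$ queries.*
3. *Learning the monotone members of $\mathcal F_{n,r}$ takes at least $2^{-r}(n/d)^{\lceil r/2\rceil}$ queries, where $d=\log s$ for decision trees of size $s\ge2$, and $d=r$ for $r$-decision lists.*

**Proof:** For part 1, complementation exchanges the DNF and CNF cases, so we treat DNF. Write an assignment as $(x,y)$, where $y$ is the last variable. Every function $f(x)$ has a unique self-dual extension with $F(x,1)=f(x)$, namely
$$F(x,y)=y\,f(x)\ \vee\ \bar y\,\overline{f(\bar x)}.$$

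If $f\in\mathcal F_{n-1,r-1}$, then $F\in\mathcal F_{n,r}$. A learner for $F$ gives a DNF learner for $f$: set $y=1$ in each hypothesis and append $y=1$ to each counterexample. So at least $Q_{\rm DNF}(n-1,r-1,n^\sigma)$ queries are needed. Apply Theorem 11 with $t=\min\{r-1,\lceil\sqrt{\sigma r}\,\rceil\}$. This changes the exponent computed above by $O(1)$.

Conversely, run the tree learner on the target $(x,y)\mapsto F(x,1)$. For each tree $h$, propose the self-dual extension of $h(x,1)$, which has a DNF formula with at most one term per leaf of $h$. Both the target and the proposal are self-dual, so the complement of a counterexample is also a counterexample. The one with $y=1$ is a counterexample to $h$.

For part 2, use the conjunctions of $r$ variables as targets. Every permitted hypothesis has a DNF formula with at most $\log n$ literals per term. If it is identically 0, it disagrees with all targets on the all-ones assignment. Otherwise it accepts an assignment with at most $\log n$ ones, which at most a $((\log n)/n)^r$ fraction of the targets accept.

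For part 3, let $k=\lceil r/2\rceil$, and use the functions "at least $k$ variables of $R$ are 1" as targets. A shortest path of the tree, or the first applicable rule of the list, makes the hypothesis constant by fixing at most $d$ variables. So the hypothesis accepts an assignment with at most $d$ ones, or rejects one with at most $d$ zeros. Since $r-k+1\ge k$, a target agrees with it there only if $R$ contains at least $k$ of those positions. Apply (2) and Theorem 9. ■

For fixed $r$, part 3 shows that Theorems 6 and 8 are optimal up to a factor polylogarithmic in $n$.

Two constants remain undetermined. When $\sigma\to\infty$ and $\sigma=o(r)$, our bounds on the coefficient of $\sqrt{\sigma r}$ differ by a factor of 2. For arbitrary targets, fixed $r$ and trees of sufficiently large polynomial size, the exponent lies between $\lceil r/2\rceil$ and $0.773r+1$. We have proved that the lower value is attained by trees only for unate targets.
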